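# A Sharp Black-Box Threshold for the Price of Not Having Full Information in Combinatorial Problems with Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the probing problem of Lozano and Borrero, a planner inspects $B$ of $N$ independently disrupted cost coefficients and then solves a combinatorial problem. The price of not having full information is the expected loss of the best such plan relative to inspecting everything. We study how closely an efficient algorithm can match this price when second-stage ties are broken using probed information only. Suppose that disruptions have a common probability $p\le 1/2$. For every feasible set, polynomially many calls to a solver of the deterministic problem yield a plan with $2B$ probes whose expected loss is $O(N^5p^{-B-1})$ times the price, plus a prescribed additive error. The base $1/p$ is optimal for algorithms that access the feasible set only through a solver. For every $\delta>0$, there are instances in which $B$ probes reduce the expected cost from $1$ to at most $p^{(1-\delta)B}$, yet such algorithms need $2^{\Omega(B)}$ calls to obtain any constant saving, even if they may probe a small constant fraction of all components. For shortest paths in acyclic networks, the factor two in the budget is optimal under the Unique Games Conjecture, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For the same networks, we prove NP-hardness of approximating both the optimal value and the smallest budget that matches full information.

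**Keywords:** optimization under uncertainty • value of information • oracle complexity • hardness of approximation

## 1. Introduction

This paper concerns the choice of which data to verify before solving a problem of the form

$$\min\Big\{\sum_{i\in\mathcal N}c_ix_i : x\in\mathcal X\Big\},\qquad \mathcal N=\{1,\dots,N\},\quad \emptyset\ne\mathcal X\subseteq\{0,1\}^N. \tag{1}$$

Lozano and Borrero (2024) let each coefficient of (1) suffer a random disruption and allow a planner to *probe* a limited number of them. Their experiments suggest that a modest budget often comes close to full information, and that heuristics which repeatedly solve (1) find good probing plans.

We ask when the first property guarantees the second. If some small plan is almost as good as full information, can a comparable plan be found efficiently? The answer depends on the meaning of "almost," and we locate the exponential rate at which it changes.

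### 1.1. Problem Statement

Let $J=(J_i:i\in\mathcal N)$ have independent Bernoulli entries with parameters $p_i\in(0,1)$. A disruption raises the cost of component $i$ by $d_i\ge0$, and we call the component *fixed* if $d_i=0$. In scenario $\xi\in\{0,1\}^N$, solution $x$ has actual cost

$$C(\xi,x)=\sum_{i\in\mathcal N}(c_i+d_i\xi_i)x_i.$$

A probing plan is a set $P\subseteq\mathcal N$. Having observed $\xi_i$ for $i\in P$, the planner chooses a solution $x^P(\xi)\in\mathcal X$ that minimizes the estimated cost

$$\sum_{i\in P}(c_i+d_i\xi_i)x_i+\sum_{i\notin P}(c_i+d_ip_i)x_i. \tag{2}$$

Throughout, ties are broken using the probed entries only. Lozano and Borrero break them by actual cost. Appendix A shows that the two conventions agree for almost all data.

### 1.2. Mathematical Formulation

Define

$$\gamma(P)=\mathbb E[C(J,x^P(J))],\qquad \Gamma_B=\min_{|P|\le B}\gamma(P),\qquad R(P)=\gamma(P)-\Gamma_N.$$

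The *value of information* is $\Gamma_0-\Gamma_B$, and the *price of not having full information* is $\Gamma_B-\Gamma_N$. We denote by $B^*$ the smallest budget at which this price is zero.

Expression (2) is a conditional expectation. Hence $\gamma(P)$ is the least expected cost of any decision rule, possibly randomized, that sees only the entries in $P$. In particular, enlarging $P$ cannot increase $R(P)$.

For example, take two parallel arcs, each costing $0$ or $1$ with equal probability. Then $\Gamma_0=1/2$ and $\Gamma_1=\Gamma_2=1/4$. Probing either arc matches full information, although neither arc is indispensable. Pairs of this kind account for the factor two in our results.

A *black-box algorithm* knows the costs, the probabilities, and $B$. It accesses $\mathcal X$ only through *solver calls*, in which it submits any $w\in\mathbb R^N$ and receives the lexicographically first minimizer of $w^\top x$ over $\mathcal X$. Its other computations are unrestricted. We write

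$$D=\sum_{i\in\mathcal N}d_i,\qquad \kappa=\max_{i\in\mathcal N}\max\Big\{\frac1{p_i},\frac1{1-p_i}\Big\},$$

and assume $D>0$.

### 1.3. Statement of Contribution

Our main contribution is a pair of matching bounds.

1. For every $\mathcal X$ and $\varepsilon\in(0,1)$, a black-box algorithm with $O(N^6/\varepsilon)$ calls returns a plan $S$ such that
$$|S|\le 2B,\qquad \mathbb E[R(S)]\le 7N^5\kappa^{B+1}(\Gamma_B-\Gamma_N)+\varepsilon D \tag{3}$$
(Theorem 1).
2. For every common probability $p\le1/2$, no black-box algorithm with polynomially many calls achieves (3) with a base smaller than $\kappa=1/p$. This remains true with any polynomial in place of $7N^5$ and any constant in place of $2$ (Theorem 2 and Corollary 1).

We also prove three lower bounds for explicitly given shortest path problems on acyclic networks with $p_i=1/2$.

3. Lowering the constant $2$ in (3) would give an approximation ratio below $2$ for vertex cover (Theorem 3).
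4. It is NP-hard to tell whether $B$ probes remove almost all of the expected cost or polylogarithmically many times $B$ probes remove almost none (Theorem 4).
5. For every $\delta\in(0,1)$, it is NP-hard to distinguish $B^*\le N^\delta$ from $B^*\ge N-N^\delta$ (Theorem 5).

## 2. Literature Review

Lozano and Borrero (2024) give an exact bilevel algorithm, additive bounds on the price, a procedure for bounding $B^*$, and three heuristics without approximation guarantees. Their Algorithms 3 and 4 are black-box algorithms. Goel et al. (2010) and Guha and Munagala (2012) approximate the expected objective of particular probing problems. A constant-factor guarantee on that objective gives no relative guarantee on the price, which may be zero. Ma et al. (2024) develop branch-and-bound methods for a broader model. Krause and Guestrin (2009) prove hardness of observation selection in graphical models, where the variables are dependent.

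The closest work we know concerns sufficient data for linear programs. Bennouna et al. (2026) characterize the measurements that determine the optimal decisions. Ye et al. (2026) prove that computing the minimum number of such measurements is NP-hard. For a nondegenerate polytope and a convex set of cost vectors, they also learn at most that many linear measurements that suffice with high probability. Their benchmark is exact sufficiency. Our bounds allow a benchmark plan that is only approximately sufficient, and they identify how much error can be tolerated. They apply to arbitrary binary feasible sets and use probes of single coefficients.

Several of our tools have precedents. Pairs of which one member must be queried are the witness sets of explorable uncertainty (Bruce et al. 2005), and vertex covers describe certificates for matroid bases (Diwan et al. 2025). Resampling outside a candidate set and interpolating between the samples is standard in junta testing (Blais 2009). Our black-box lower bound combines a hidden-set argument, as in Svitkina and Fleischer (2011), with a random net for halfspaces (Haussler and Welzl 1987). Theorem 4 builds on the label cover network of Dodis and Khanna (1999). The shortcut arcs in Theorem 5 follow an idea used for paths with interval data (Chanas and Zieliński 2002).

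## 3. Solution Approach with a Doubled Budget

We first design a test that finds one or two components worth probing. We then build a plan by repeating the test. Number the components so that $d_1\ge\dots\ge d_N$.

### 3.1. Testing a Probing Plan

Let $T(\xi)=\min_{x\in\mathcal X}C(\xi,x)$, and let $\rho(\xi,x)=C(\xi,x)-T(\xi)\ge0$ be the *regret* of $x$. Thus $R(P)=\mathbb E[\rho(J,x^P(J))]$. Write $\xi\oplus i$ for $\xi$ with entry $i$ flipped. The *slope* $\Delta_i(\xi)$ is the increase in $T$ when entry $i$ goes from $0$ to $1$, with the other entries as in $\xi$.

**Lemma 1.** *For every scenario $\xi$, solution $x\in\mathcal X$, and component $i$:*

*(a) $0\le\Delta_i(\xi)\le d_i$;*

*(b) $|\rho(\xi\oplus i,x)-\rho(\xi,x)|=|\Delta_i(\xi)-d_ix_i|\le d_i$;*

*(c) setting $\xi_i$ to $1-x_i$ does not increase the regret of $x$.*

**Proof.** Disrupting $i$ raises the cost of each solution by $0$ or $d_i$, which gives (a). It changes the regret of $x$ by $d_ix_i-\Delta_i(\xi)$. This change is nonnegative if $x_i=1$ and nonpositive if $x_i=0$, which gives (b) and (c). □

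If one solution is nearly optimal whatever the unprobed entries are, then each unprobed slope stays near $0$ or stays near $d_i$. Algorithm 1 checks this along two walks. Line 2 guesses the solution from the slopes at a random scenario. Line 4 walks to the scenario most favorable to that guess, and Line 5 walks toward a second random scenario.

**Algorithm 1** (Test of a Plan $S$)

1. Draw $\xi$ from the distribution of $J$. Obtain $\xi'$ by independently redrawing the entries outside $S$. Independently, draw $\lambda$ uniformly from $[0,D]$.
2. Set $H=\{i\notin S:d_i>(N+1)\lambda\}$. Set $y_i=1$ if $\Delta_i(\xi)>d_i/2$, and $y_i=0$ otherwise. Say that $i\in H$ *violates* a scenario $\eta$ if $|\Delta_i(\eta)-d_iy_i|>\lambda$.
3. If some $i$ violates $\xi$, return $\{i\}$.
4. Starting from $\xi$, take each $j\in H$ in increasing order and set entry $j$ to $1-y_j$. As soon as some $i$ violates the scenario just reached, return $\{i,j\}$.
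5. Repeat Line 4, again starting from $\xi$, but now setting entry $j$ to $\xi'_j$.
6. Return $\emptyset$.

The test uses $O(N^2)$ solver calls. Let $f(S)$ be the probability that its output is nonempty. Lemma 2 shows that the test detects poor plans.

**Lemma 2.** *For every plan $S$, $R(S)\le N(N+2)D\,f(S)$.*

**Proof.** Let $x^\xi$ minimize

$$\mu(\xi,x)=\max\Big\{\frac{\rho(\xi,x)}N,\ \max_{i\notin S:\,x_i\ne y_i}\frac{d_i}{N+1}\Big\}$$

over $\mathcal X$, where an empty maximum is zero. This solution depends only on $\xi$. It is therefore a function of the entries of $\xi'$ in $S$ and of randomness independent of $\xi'$, so

$$R(S)\le\mathbb E[\rho(\xi',x^\xi)]. \tag{4}$$

Suppose that the test returns $\emptyset$. Let $\sigma$ be the last scenario of the first walk, and let $x$ be optimal at $\sigma$.

We claim that $x$ agrees with $y$ on $H$. If $x_i\ne y_i$ for some $i\in H$, then $\sigma_i=x_i$. By Lemma 1(c), $x$ is also optimal at $\sigma\oplus i$, and Lemma 1(b) gives $\Delta_i(\sigma)=d_ix_i$. Then $i$ violates $\sigma$, a contradiction.

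By Lemma 1(b), each step of the first walk now changes the regret of $x$ by at most $\lambda$. Thus $\rho(\xi,x)\le N\lambda$ and $\mu(\xi,x^\xi)\le\mu(\xi,x)\le\lambda$. Consequently, $x^\xi$ also agrees with $y$ on $H$ and has regret at most $N\lambda$ at $\xi$.

Each step of the second walk changes the regret of $x^\xi$ by at most $\lambda$. To reach $\xi'$, it remains to change entries outside $S\cup H$, each of which changes the regret by at most $(N+1)\lambda$. An empty output therefore implies

$$\rho(\xi',x^\xi)\le N(N+2)\lambda. \tag{5}$$

Hence the output is nonempty whenever $\lambda<\rho(\xi',x^\xi)/(N(N+2))$. This threshold is at most $D$, because the output is empty at $\lambda=D$. Integrating over $\lambda$ and using (4) proves the lemma. □

Lemma 3 shows that a nonempty output rarely misses a good plan. The difficulty is that the first walk can visit extremely unlikely scenarios, at which a small expected regret gives no direct control.

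**Lemma 3.** *Let $S$ and $Q$ be plans with $|Q|\le B$. The test of $S$ returns a nonempty set disjoint from $Q$ with probability at most $N(N+1)\kappa^{B+1}R(Q)/D$.*

**Proof.** Put $r(\eta)=\rho(\eta,x^Q(\eta))$. Call $\eta$ *regular* if $r(\eta)\le\lambda$ and $r(\eta\oplus i)\le\lambda$ for all $i\notin Q$. Flipping an entry outside $Q$ does not change $x^Q$. By Lemma 1(b), a regular scenario thus satisfies

$$|\Delta_i(\eta)-d_ix_i^Q(\eta)|\le\lambda\qquad\text{for all } i\notin Q. \tag{6}$$

For $t=0,\dots,N$, let $\xi^t$ take its first $t$ entries from $\xi'$ and the rest from $\xi$. Each $\xi^t$ is distributed as $J$. Let $Z$ be the largest value of $r(\eta)$ over all $t$, all $i\in\mathcal N$, and all $\eta$ that agree with $\xi^t$ outside $Q\cup\{i\}$.

Every assignment to $Q\cup\{i\}$ has probability at least $\kappa^{-B-1}$. Bounding the maximum by a sum gives

$$\mathbb E[Z]\le N(N+1)\kappa^{B+1}R(Q).$$

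Since $\mathbb P[\lambda<Z]\le\mathbb E[Z]/D$, it suffices to prove that every nonempty output meets $Q$ when $\lambda\ge Z$. Assume this inequality. Then every scenario that agrees with some $\xi^t$ outside $Q$ is regular. By the ordering of the $d_i$, the second walk visits only scenarios $\xi^t$, so all of its scenarios are regular.

We next show that every scenario $\eta$ reached by the first walk is regular, including one at which the test stops. Define

$$g(\zeta)=T(\zeta)-\sum_{i\in H}d_iy_i\zeta_i.$$

Call a change of an entry $k\in H$ from $y_k$ to $1-y_k$ a *forward move*. At any scenario $\zeta$, this move increases $g$ by exactly $|\Delta_k(\zeta)-d_ky_k|$. No scenario preceding $\eta$ was violated, so $g(\eta)-g(\xi)\le N\lambda$.

Let $\zeta$ agree with $\eta$ on $Q$ and with $\xi$ elsewhere. Then $\zeta$ is regular. Put $x=x^Q(\zeta)=x^Q(\eta)$, and consider any $k$ with $\eta_k\ne\zeta_k$. Forward moves lead from $\xi$ to $\zeta$, then to $\zeta\oplus k$, and then to $\eta$. As none of them decreases $g$,

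$$|\Delta_k(\zeta)-d_ky_k|=g(\zeta\oplus k)-g(\zeta)\le N\lambda.$$

Together with (6) at $\zeta$, this gives $d_k|x_k-y_k|\le(N+1)\lambda<d_k$. Hence $x_k=y_k$ and $\eta_k=1-x_k$.

Thus $\eta$ arises from $\zeta$ by setting some entries $k\notin Q$ to $1-x_k$. For $i\notin Q$, the scenario $\eta\oplus i$ arises in the same way from $\zeta\oplus i$ if $\eta_i=\zeta_i$, and from $\zeta$ otherwise. By Lemma 1(c), $\eta$ is regular.

Finally, let $i\in H\setminus Q$, and note that $d_i>2\lambda$. Inequality (6) at $\xi$ forces $y_i=x_i^Q(\xi)$, so $i$ does not violate $\xi$. More generally, $i$ violates a regular scenario $\eta$ exactly when $x_i^Q(\eta)\ne y_i$. A step in a component $j\notin Q$ leaves $x^Q$ unchanged and cannot create this violation. Every nonempty output therefore meets $Q$. □

### 3.2. Constructing a Probing Plan

**Algorithm 2** (Plan with at Most $2B$ Probes)

1. Set $S=\emptyset$ and $K=\lceil3N^3/\varepsilon\rceil$.
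2. Run independent tests of $S$ until one has a nonempty output, and add that output to $S$. If the first $K$ outputs are all empty, stop and return $S$.
3. Return $S$ if Line 2 has been executed $B$ times. Otherwise, go to Line 2.

**Theorem 1.** *For $1\le B\le N$ and $\varepsilon\in(0,1)$, Algorithm 2 makes $O(N^6/\varepsilon)$ solver calls and returns a plan satisfying (3).*

**Proof.** The bounds on the size and the number of calls are immediate. Let $Q$ be an optimal plan for budget $B$, and let $u=N(N+1)\kappa^{B+1}R(Q)/D$.

Call an execution of Line 2 *bad* if it adds no element of $Q$. Suppose that it starts from $S$, and write $f=f(S)$. If $f>0$, Lemma 3 shows that it is bad with probability at most $(1-f)^K+u/f$. By Lemma 2,

$$R(S)\,\mathbb P[\text{bad}\mid S]\le3N^2D\big(f(1-f)^K+u\big)\le3N^2D\Big(\frac1K+u\Big).$$

This also holds if $f=0$, because then $R(S)=0$.

Outputs are disjoint from the current plan. If no execution is bad, the final plan therefore contains $Q$. Otherwise, it contains the plan from which a bad execution started. By monotonicity of $R$, the final plan satisfies

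$$\mathbb E[R(S)]\le R(Q)+3N^3D\Big(\frac1K+u\Big)\le(1+6N^5\kappa^{B+1})R(Q)+\varepsilon D.$$

Since $R(Q)=\Gamma_B-\Gamma_N$, this proves (3). □

The test also characterizes the plans that match full information. Form a graph $\mathcal G$ on $\mathcal N$ with a loop at $i$ if $0<\Delta_i(\eta)<d_i$ for some $\eta$, and an edge $ij$ if $\Delta_i(\eta)\ne\Delta_i(\eta\oplus j)$ for some $\eta$.

**Proposition 1.** *$R(P)=0$ if and only if $P$ is a vertex cover of $\mathcal G$.*

**Proof.** If $R(P)=0$, then $x^P$ has zero regret in every scenario, so $\Delta_i(\eta)=d_ix_i^P(\eta)$ for $i\notin P$. These slopes lie in $\{0,d_i\}$ and depend only on entries in $P$. Hence no loop or edge avoids $P$. Conversely, if $P$ is a vertex cover, its test finds no violation, and Lemma 2 gives $R(P)=0$. □

## 4. Lower Bound for Black-Box Algorithms

The factor $\kappa^{B+1}$ entered through a sum over all outcomes of the optimal probes. We now show that its base cannot be improved. We hide a useful plan among many decoy solutions, which answer the solver calls but are of little use to any small plan.

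**Theorem 2.** *Let $p\in(0,1/2]$, let $1\le k\le B\le n$ be integers with $n\ge4$, and put $N=n+1$. Consider a randomized black-box algorithm that always makes at most $q$ calls and returns a plan $S$ with $|S|\le kn/(6B)$. There is an instance with all $p_i=p$ and all costs in $\{0,1,2/p\}$ such that*

$$\Gamma_0=1,\qquad \Gamma_B\le p^B\Big(\frac{eB}{pk}\Big)^k,\qquad \mathbb E[\gamma(S)]\ge1-2n^2(q+1)(1-p)^k.$$

**Proof.** Components $1,\dots,n$ have $c_i=0$ and $d_i=2/p$. Component $N$ is fixed at cost $1$. Given a family $\mathcal F$ of $k$-subsets of $\{1,\dots,n\}$, let the feasible solutions be the incidence vectors of $\{N\}$ and of the members of $\mathcal F$.

A member with an unprobed or disrupted component has estimated cost at least $2$. Hence

$$\gamma(P)=\mathbb P[\text{no }A\in\mathcal F\text{ with }A\subseteq P\text{ is entirely undisrupted}], \tag{7}$$

and in particular $\Gamma_0=1$.

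*The decoys.* Put $\theta=k/(6B)$ and $L=\lfloor\theta^{-k}\rfloor\ge\theta^{-k}/2$. Each vector $w$ orders the $k$-sets by weight, with ties broken lexicographically. We claim that some family $\mathcal M$ of $k$-sets has two properties:

(i) Every set of at most $\theta n$ components contains fewer than $n$ members of $\mathcal M$.

(ii) For every $w$, at most a fraction $n^2/L$ of all $k$-sets precede every member of $\mathcal M$.

Draw $L$ independent uniform $k$-sets. A draw lies in a given set of size at most $\theta n$ with probability at most $\theta^k$. Thus (i) fails with probability at most

$$2^n\binom Ln\theta^{kn}\le\frac{2^n}{n!}\le\frac23.$$

Every initial segment of an order is cut out by a halfspace, as one sees by perturbing $w$. Halfspaces cut out at most $2^{n^2}$ subsets of $\{0,1\}^n$ (Muroga 1971). A segment containing more than a fraction $n^2/L$ of the $k$-sets is missed by all draws with probability at most $e^{-n^2}$. Thus (ii) fails with probability at most $(2/e)^{n^2}<1/3$. This proves the claim, and we fix such a family.

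*The hidden plan.* Let $Q$ be a uniform $B$-subset of $\{1,\dots,n\}$. Let $\mathcal F_Q$ consist of $\mathcal M$ and all $k$-subsets of $Q$. A planner who probes $Q$ pays zero unless fewer than $k$ of its components are undisrupted. Therefore

$$\Gamma_B\le\binom Bkp^{B-k}\le p^B\Big(\frac{eB}{pk}\Big)^k.$$

*The algorithm.* Fix the random choices of the algorithm and run it on the family $\mathcal M$. This determines at most $q$ queries and an output $S_0$, none of which depends on $Q$.

Passing to $\mathcal F_Q$ changes the answer to a query only if a $k$-subset of $Q$ precedes every member of $\mathcal M$. By (ii), this has probability at most $2n^2\binom Bk\theta^k$. Likewise, $S_0$ contains a $k$-subset of $Q$ with probability at most $\binom Bk\theta^k$. Moreover,

$$\binom Bk\theta^k\le(e/6)^k\le(1-p)^k.$$

Except with probability $(2n^2q+1)(1-p)^k$, the run on $\mathcal F_Q$ therefore returns $S_0$, and $S_0$ contains no $k$-subset of $Q$. In that event, (i) and (7) give $\gamma(S_0)\ge1-n(1-p)^k$.

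Averaging over $Q$ and the random choices of the algorithm yields

$$\mathbb E[1-\gamma(S)]\le(2n^2q+1+n)(1-p)^k\le2n^2(q+1)(1-p)^k.$$

Some fixed $Q$ satisfies the same bound. □

Corollary 1 combines the two theorems and places the threshold at $p^B$.

**Corollary 1.** *Fix $p\in(0,1/2]$ and $\delta\in(0,1)$. Consider instances with $N=B^2+1$, all $p_i=p$, and all costs in $[0,2/p]$.*

*(a) If $\Gamma_B-\Gamma_N\le p^{(1+\delta)B}$, then polynomially many calls suffice to find a plan with $|S|\le2B$ and $\mathbb E[R(S)]=O(1/N)$.*

*(b) There is $\alpha>0$ with the following property for all large $B$. For every black-box algorithm using at most $2^{\alpha B}$ calls and $\alpha N$ probes, some instance has*

$$\Gamma_0=1,\qquad 0\le\Gamma_N\le\Gamma_B\le p^{(1-\delta)B},\qquad \mathbb E[\gamma(S)]\ge1-2^{-\alpha B}.$$

**Proof.** For (a), apply Theorem 1 with $\varepsilon=N^{-2}$.

For (b), choose $\beta\in(0,1)$ so small that $(e/(p\beta))^\beta\le p^{-\delta}$, and apply Theorem 2 with $k=\lfloor\beta B\rfloor$. The expression $(eB/(pk))^k$ increases with $k\le B$, which gives the bound on $\Gamma_B$. The remaining requirements hold for large $B$ whenever

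$$0<\alpha<\min\Big\{\frac\beta7,\ \frac\beta3\log_2\frac1{1-p}\Big\}.\qquad\square$$

**Remark 1.** Suppose that a black-box algorithm with polynomially many calls and $O(B)$ probes achieved (3) with the factor $N^{O(1)}p^{-(1-2\delta)B}$ for some $\delta\in(0,1/2)$. With $\varepsilon=N^{-2}$, it would have $\mathbb E[R(S)]\to0$ on the instances in (b), where in fact $\mathbb E[R(S)]\to1$. Thus no smaller base is possible.

## 5. Lower Bounds for Shortest Path Problems

In this section, $\mathcal X$ is the set of $s$–$t$ paths in a given acyclic network, parallel arcs are allowed, and all $p_i=1/2$. A *chain* is a series of $\ell$ uncertain arcs, where $\ell$ is specified in each proof. It is *clear* if none of its arcs is disrupted.

### 5.1. The Factor Two in the Budget

**Theorem 3.** *Fix $\beta\ge1$. Suppose that a randomized algorithm, given an instance, a budget $B\ge B^*$, and $\varepsilon>0$, returns a plan with $|S|\le\beta B$ and $\mathbb E[R(S)]\le\varepsilon D$ in time polynomial in the input size and $1/\varepsilon$. Then vertex cover has a randomized polynomial-time $(\beta+\delta)$-approximation for every $\delta>0$.*

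**Proof.** Take a graph with edges numbered $1,\dots,m$, where $m\ge2$, and with minimum cover size $\tau$. Put $\ell=\lceil\log_2m\rceil$.

Create $m$ entry chains leaving $s$ and $m$ exit chains entering $t$. Their arcs cost $0$ or $4m+2$. For each entry chain $a$ and vertex $v$, create an arc $(a,v)$ costing $0$ or $1$. Join the end of entry chain $a$ to its tail at fixed cost $2a$. For every edge $b$ containing $v$, join its head to the start of exit chain $b$ at fixed cost $2b$. Add an $s$–$t$ arc of fixed cost $4m+2$.

If no entry chain or no exit chain is clear, the direct arc is optimal. Otherwise, let $a$ and $b$ be the first clear entry and exit chains, and let edge $b$ be $vv'$. The two paths through these chains cost $2a+2b+\xi_{(a,v)}$ and $2a+2b+\xi_{(a,v')}$. Every other path costs at least $2a+2b+2$.

As in Section 1.2, probing one of the two arcs is enough. We may therefore probe all chains and all arcs $(a,v)$ with $v$ in a minimum cover. This shows that $B^*\le B:=m(\tau+2\ell)$.

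Conversely, suppose that $S$ omits both $(a,v)$ and $(a,v')$ for some $a$ and some edge $b=vv'$. A given chain is the first clear one on its side with probability at least

$$\frac1{2m}\Big(1-\frac1m\Big)^{m-1}\ge\frac1{6m}.$$

When $a$ and $b$ are first, condition on all arcs except the two omitted ones. The planner's path is then determined and has expected cost at least $2a+2b+1/2$. The expected optimum is $2a+2b+1/4$. Hence $R(S)\ge1/(144m^2)$.

Run the algorithm with $\varepsilon D=1/(1000m^2)$ for each candidate value of $\tau$. For the correct value, Markov's inequality shows that, with probability above $2/3$, all $m$ sets $\{v:(a,v)\in S\}$ are covers. The smallest has size at most $\beta(\tau+2\ell)$.

This is at most $(\beta+\delta)\tau$ unless $\tau<2\beta\ell/\delta$. In that case, branching on uncovered edges finds a minimum cover in polynomial time. □

Under the Unique Games Conjecture, approximating vertex cover within any constant below two is NP-hard (Khot and Regev 2008). Under that conjecture, $\beta<2$ would thus imply $\mathrm{NP}\subseteq\mathrm{BPP}$. A recent preprint (OpenAI 2026) reports the same vertex cover hardness without the conjecture.

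### 5.2. Approximating the Optimal Value

A label cover instance consists of a bipartite graph, a set of labels, and a set of permitted label pairs for each edge. Its value is the largest fraction of edges satisfied by a labeling of the vertices. For every constant $b>0$, it is NP-hard to distinguish value $1$ from value at most $(\log n)^{-b}$ on instances of size $n$ with at most $n$ labels (Dinur and Steurer 2014, Corollary 1.4).

We may assume that the graph is simple and unweighted and has no isolated vertices. To arrange this, merge parallel edges by adding their weights and intersecting their constraints. Discard edges of relative weight below $1/(2n)$, group the rest into classes whose weights differ by at most a factor two, and keep the heaviest class. This preserves value $1$ and raises the value by a factor of at most $O(\log n)$.

**Theorem 4.** *For every constant $a>0$, it is NP-hard to distinguish the following cases among instances with $\Gamma_0=1$:*

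*(i) $\Gamma_B\le2^{-(\log N)^a}$;*

*(ii) $\gamma(P)\ge1-(\log N)^{-a}$ for every plan with $|P|\le B(\log N)^a$.*

**Proof.** Let the label cover graph have vertex set $V$ and $m$ edges. Set

$$\Lambda=\lceil(\log n)^{a+1}\rceil,\quad \ell=\lceil\log_2(8m)\rceil,\quad u=2^{-\ell},\quad K=\Big\lceil\frac{2\Lambda}{mu^2}\Big\rceil,\quad h=24\Lambda^3\ell.$$

By taking $b$ large, we may assume that the value is either $1$ or at most $\nu=1/(6\Lambda^2h^2)$.

All uncertain arcs cost $0$ or $4$. Create a chain from $s$ to each left vertex and a chain from each right vertex to $t$. For each vertex $v$ and each label, create a *gate* consisting of $\deg(v)$ bundles in series, each with $\ell$ parallel uncertain arcs. Gates of a left vertex start at that vertex, and gates of a right vertex end at it. For every edge and permitted label pair, join the end of the left gate to the start of the right gate at fixed cost zero.

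Take $K$ copies of this network sharing only $s$ and $t$, and add an $s$–$t$ arc of fixed cost $1$. Put $B=K\ell(|V|+2m)\le4K\ell m$. Since $N$ is polynomially bounded in $n$, we have $\Lambda\ge(\log N)^a$ for large $n$.

The planner pays zero if some path through a copy has all its uncertain arcs probed and undisrupted. Otherwise, the planner pays one.

Suppose that the value is $1$. In every copy, probe all chains and the gates of a satisfying labeling. In a given copy, all $2m$ probed bundles contain an undisrupted arc with probability at least $1-2mu\ge3/4$. Distinct edges involve at least three chains, so some edge has both chains clear with probability at least

$$mu^2-\tfrac12m^2u^3\ge\tfrac{15}{16}mu^2.$$

These two events are independent. Each copy thus supplies a zero-cost path with probability at least $mu^2/2$, and $\Gamma_B\le e^{-\Lambda}$.

Now suppose that the value is at most $\nu$, and let $|P|\le\Lambda B$. In copy $j$, let $L_j(v)$ be the list of labels whose gate at $v$ has a probed arc in every bundle. Then

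$$\sum_j\sum_{\text{edges }vv'}\big(|L_j(v)|+|L_j(v')|\big)\le|P|\le4\Lambda K\ell m.$$

At most $Km/(6\Lambda^2)$ copy–edge pairs therefore have combined list size above $h$.

Call a copy–edge pair *served* if its lists contain a permitted label pair. Choosing a uniform label from every nonempty list satisfies a served edge of combined list size at most $h$ with probability at least $h^{-2}$. Each copy therefore has at most $\nu h^2m=m/(6\Lambda^2)$ such edges. In total, at most $Km/(3\Lambda^2)$ pairs are served.

The planner pays zero only if some served pair has both chains clear. Hence

$$1-\gamma(P)\le\frac{Kmu^2}{3\Lambda^2}\le\frac{2\Lambda+1}{3\Lambda^2}\le\frac1\Lambda.\qquad\square$$

On these instances, $\gamma(S)$ can be estimated by sampling. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm for shortest paths can therefore replace $\kappa^{B+1}$ in (3) by a polynomial in $N$, even with a polylogarithmic increase in the budget.

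### 5.3. Bounding the Full-Information Budget

When $B=B^*$, Theorem 1 finds $2B^*$ probes with small expected loss. Certifying that a budget has zero loss is much harder.

**Theorem 5.** *For every $\delta\in(0,1)$, it is NP-hard to distinguish $B^*\le N^\delta$ from $B^*\ge N-N^\delta$.*

**Proof.** Given a 3-CNF formula, place three parts in series between $s$ and $t$.

The first part has a stage for each variable, with one two-arc route for each of its two literals. The third has a stage for each clause, with one two-arc route for each literal in the clause. These *outer* arcs cost $0$ or $3$.

The middle part starts with a fixed arc of cost $1$. It then offers a choice between another fixed arc of cost $1$ and a series of $K$ *inner* arcs, each costing $0$ or $1$.

From the midpoint of each literal's route in the first part, add fixed zero-cost shortcuts to the midpoints of all routes for the opposite literal in the third part. Add an $s$–$t$ arc of fixed cost $3$. Let $M$ be the number of arcs that are not inner, and choose $K=(M+1)^{\lceil1/\delta\rceil}$. Then $N^\delta\ge M+1$.

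A path costing less than $3$ uses no disrupted outer arc. If it avoids the middle part, it costs zero. If it uses the middle part, it specifies a truth assignment and one literal from each clause.

If the formula is unsatisfiable, one of these clause literals is false, and the corresponding shortcut gives a zero-cost path. In every scenario, either a shortcut path or the direct arc is therefore optimal. Probing the outer arcs suffices, so $B^*\le M$.

If the formula is satisfiable, choose a satisfying assignment and a true literal in each clause. Leave exactly the outer arcs on those routes undisrupted. Every shortcut path then contains a disrupted outer arc. Hence $T=1$ if all inner arcs are undisrupted, and $T=2$ otherwise. The inner arcs form a clique in $\mathcal G$, and Proposition 1 gives $B^*\ge K-1=N-M-1$. □

Unless $\mathrm P=\mathrm{NP}$, every polynomial-time upper bound on $B^*$ that is valid for the full scenario set must therefore be nearly $N$ on some instances with $B^*\le N^\delta$.

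## 6. Conclusions

For a common disruption probability $p\le1/2$, the price of not having full information has a black-box threshold at the exponential rate $p^B$. Exponentially below this rate, doubling the budget lets us approach full information efficiently. Exponentially above it, a nearly perfect plan can exist while efficient black-box algorithms gain almost nothing over not probing.

Two questions remain open. We have not optimized the polynomial factor in Theorem 1 and do not know whether it can be removed. For shortest paths with $p=1/2$, the best factor lies between the superpolynomial lower bound from Theorem 4 and the upper bound $2^BN^{O(1)}$.

## Appendix A. Tie-Breaking Conventions

Breaking ties by actual cost can reveal unprobed information. In the two-arc example of Section 1.2, that convention gives expected cost $1/4$ without any probe.

The conventions can differ only if two solutions tie in (2) and disagree on an unprobed component with $d_i>0$. For given costs, each such tie is a nontrivial linear equation in the probabilities. The conventions therefore give the same function $\gamma$ outside a finite union of hyperplanes.

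Theorems 1, 3, and 5, Proposition 1, and Corollary 1(a) are stated for our convention. In the instances of Theorems 2 and 4, all minimizers of (2) have the same actual cost. Those two theorems and Corollary 1(b) hold under either convention.

## References

Bennouna O, Bennouna A, Amin S, Ozdaglar A (2026) Data informativeness in linear optimization under uncertainty. arXiv:2602.15365.

Blais E (2009) Testing juntas nearly optimally. *Proc. 41st ACM Sympos. Theory Comput.*, 151–158.

Bruce R, Hoffmann M, Krizanc D, Raman R (2005) Efficient update strategies for geometric computing with uncertainty. *Theory Comput. Systems* 38(4):411–423.

Chanas S, Zieliński P (2002) The computational complexity of the criticality problems in a network with interval activity times. *Eur. J. Oper. Res.* 136(3):541–550.

Dinur I, Steurer D (2014) Analytical approach to parallel repetition. *Proc. 46th ACM Sympos. Theory Comput.*, 624–633. Numbering follows arXiv:1305.1979.

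Diwan H, Hellerstein L, Megow N, Schlöter J (2025) Optimal verification of a minimum-weight basis in an uncertainty matroid. arXiv:2512.17116.

Dodis Y, Khanna S (1999) Designing networks with bounded pairwise distance. *Proc. 31st ACM Sympos. Theory Comput.*, 750–759.

Goel A, Guha S, Munagala K (2010) How to probe for an extreme value. *ACM Trans. Algorithms* 7(1):1–20.

Guha S, Munagala K (2012) Adaptive uncertainty resolution in Bayesian combinatorial optimization problems. *ACM Trans. Algorithms* 8(1):1–23.

Haussler D, Welzl E (1987) ε-nets and simplex range queries. *Discrete Comput. Geom.* 2:127–151.

Khot S, Regev O (2008) Vertex cover might be hard to approximate to within 2−ε. *J. Comput. System Sci.* 74(3):335–349.

Krause A, Guestrin C (2009) Optimal value of information in graphical models. *J. Artificial Intelligence Res.* 35:557–591.

Lozano L, Borrero JS (2024) A bilevel optimization approach for a class of combinatorial problems with disruptions and probing. *INFORMS J. Comput.*, https://doi.org/10.1287/ijoc.2024.0629.

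Ma Z, Kim Y, Linderoth J, Luedtke JR, Matthews LR (2024) Probing-enhanced stochastic programming. arXiv:2407.10669.

Muroga S (1971) *Threshold Logic and Its Applications* (Wiley, New York).

OpenAI (2026) The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math.

Svitkina Z, Fleischer L (2011) Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.* 40(6):1715–1737.

Ye Y, Amin S, Özdağlar A (2026) Learning decision-sufficient representations for linear optimization. arXiv:2603.18551.
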